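\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bpi}{\boldsymbol{\Pi}}
\newcommand{\schur}{\,|\,}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the combined matrix S-lemma\\ and Finsler's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Waarde, Camlibel, Eising and Trentelman showed that a concave quadratic matrix inequality holds strictly on a matrix ellipsoid, possibly unbounded or without interior, if and only if a certain linear matrix inequality in two scalar multipliers is feasible. This paper gives a short, self-contained proof. The proof invokes neither the classical S-lemma nor Finsler's lemma, and it treats the cases with and without the Slater condition at once. A rank-one matrix shows that the only vectors obstructing strictness lie in the common kernel of the two quadratic forms. On the complement of that kernel, the multipliers are read off from a minimum and a maximum. The same argument shows that concavity can be dropped under the Slater condition. We also recover the other matrix S-lemmas and Finsler's lemmas of these authors, and their criterion for data-driven stabilization, under the original hypotheses.
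\end{abstract}

\section{Introduction}

Many problems in data-driven control ask whether all systems consistent with a set of measurements meet a given specification. Often, both consistency and the specification are expressed by a \emph{quadratic matrix inequality} (QMI), so that one has to decide whether one QMI implies another. For vector variables, the lemmas of Finsler \cite{Finsler} and Yakubovich \cite{Yakubovich} turn this question into a linear matrix inequality (LMI). A matrix S-lemma was obtained in \cite{vWCM} under a generalized Slater condition, and a matrix Finsler's lemma suited to exact data in \cite{vWC}.

Van Waarde, Camlibel, Eising and Trentelman brought the strict versions together in a single theorem \cite[Cor.~4.13]{QMI}. Let $M$ and $N$ be symmetric matrices, partitioned in $2\times2$ blocks. Suppose that $N$ defines a possibly degenerate matrix ellipsoid, meaning that $N\in\bpi_{q,r}$ in the notation of Section~\ref{s:sets}, and that $M_{22}\leq0$. The theorem says that the QMI of $N$ implies the strict QMI of $M$ exactly when $M-\alpha N\geq\diag(\beta I,0)$ for some $\alpha\geq0$ and $\beta>0$. It remains a working tool, see for instance \cite{HCvW,KS}.

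Although this statement has no Slater condition, its proof in \cite{QMI} is organized around one. If $N$ has a positive eigenvalue, $\beta$ is found by a limiting argument on a possibly unbounded set of matrices, and $\alpha$ by a reduction to the classical non-strict S-lemma. If $N$ has no positive eigenvalue, a separate proof is given.

Our aim is to show that this division is unnecessary. We pass to vectors at the outset and keep the inequality strict. Strictness can then fail only on $\ker M\cap\ker N$, which plays no role in the LMI. The whole proof consists of Lemma~\ref{l:rankone}, Lemma~\ref{l:mult} and the proof of Theorem~\ref{t:main}. Beyond basic linear algebra, it uses the Cauchy--Schwarz inequality, the parallelogram law and the existence of extrema on compact sets. Several ingredients have classical roots, which we identify in Section~\ref{s:comparison}.

Section~\ref{s:motivation} recalls the control problem behind the theorem, and Section~\ref{s:sets} constructs rank-one solutions of a QMI. Section~\ref{s:main} proves the theorem and its variants. We return to the control problem in Section~\ref{s:application} and conclude in Section~\ref{s:conclusions}.

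\subsection{Notation}
We write $\Sym^k$ for the real symmetric $k\times k$ matrices, with the Loewner order, and $A^\dagger$ for the Moore--Penrose inverse of $A$. For $A\in\Sym^k$ and $z\in\R^k$ we put $A[z]:=z^\top Az$. Throughout, $q,r\geq1$. Matrices in $\Sym^{q+r}$ are partitioned into four blocks, the $(1,1)$ block being $q\times q$. Accordingly, a column vector in $\R^{q+r}$ is written as $z=(x,y)$, and $A[x,y]$ means $A[z]$. Finally, $E:=\diag(I_q,0)\in\Sym^{q+r}$.

\section{Motivation}\label{s:motivation}

We recall the setting of \cite[Sec.~2]{QMI}. An unknown system $(A_s,B_s)$ produces state samples $X_-,X_+\in\R^{n\times T}$ from input samples $U_-\in\R^{m\times T}$ according to
\begin{equation}\label{e:data}
X_+=A_sX_-+B_sU_-+W_-,\qquad
\begin{bmatrix}I&W_-\end{bmatrix}\Phi\begin{bmatrix}I&W_-\end{bmatrix}^\top\geq0 .
\end{equation}
The noise $W_-$ is unknown, while $\Phi\in\Sym^{n+T}$ is given. A pair $(A,B)$ is \emph{consistent} if it satisfies \eqref{e:data}, in place of $(A_s,B_s)$, for some $W_-$. The data are \emph{informative for quadratic stabilization} if some $P>0$ and $K$ satisfy $P-(A+BK)P(A+BK)^\top>0$ for all consistent pairs. Put
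\begin{equation}\label{e:MN}
D:=\begin{bmatrix}X_-\\U_-\end{bmatrix},\quad
N:=\begin{bmatrix}I&X_+\\0&-D\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-D\end{bmatrix}^\top,\quad
M:=\diag\bigg(P,\,-\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top\bigg).
\end{equation}
Then the requirement on $P$ and $K$ reads
\begin{equation}\label{e:implication}
\begin{bmatrix}I&A&B\end{bmatrix}N\begin{bmatrix}I&A&B\end{bmatrix}^\top\geq0
\quad\Longrightarrow\quad
\begin{bmatrix}I&A&B\end{bmatrix}M\begin{bmatrix}I&A&B\end{bmatrix}^\top>0 .
\end{equation}
Two degeneracies occur naturally here. For exact data we have $\Phi=\diag(0,-I)$, so $N$ has no positive eigenvalue. If $D$ lacks full row rank, the consistent pairs form an unbounded set. The proof below covers both.

\section{Solution sets of quadratic matrix inequalities}\label{s:sets}

For $\Pi\in\Sym^{q+r}$, let
\[
\calZ_r(\Pi):=\bigg\{Z\in\R^{r\times q}:\begin{bmatrix}I\\Z\end{bmatrix}^\top\Pi\begin{bmatrix}I\\Z\end{bmatrix}\geq0\bigg\}.
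\]
The sets $\calZ_r^+(\Pi)$ and $\calZ_r^0(\Pi)$ are defined with $>0$ and $=0$ in place of $\geq0$. Following \cite{QMI}, we put $\Pi\schur\Pi_{22}:=\Pi_{11}-\Pi_{12}\Pi_{22}^\dagger\Pi_{21}$ and
\[
\bpi_{q,r}:=\{\Pi\in\Sym^{q+r}:\ \Pi_{22}\leq0,\ \ \Pi\schur\Pi_{22}\geq0,\ \ \ker\Pi_{22}\subseteq\ker\Pi_{12}\}.
\]

\subsection{Centering}\label{s:centering}
If $\ker\Pi_{22}\subseteq\ker\Pi_{12}$, then $\Pi_{22}\Pi_{22}^\dagger\Pi_{21}=\Pi_{21}$, and completing the square gives
\begin{equation}\label{e:square}
\Pi[x,\,y-\Pi_{22}^\dagger\Pi_{21}x]=(\Pi\schur\Pi_{22})[x]+\Pi_{22}[y].
\end{equation}
Given $M\in\Sym^{q+r}$ and $N\in\bpi_{q,r}$, we \emph{center} the pair by replacing it with $S^\top MS$ and $S^\top NS$, where
\[
S:=\begin{bmatrix}I&0\\-N_{22}^\dagger N_{21}&I\end{bmatrix}.
\]
This translates all solution sets by the same matrix. It preserves the $(2,2)$ blocks and the inertia, and $S^\top ES=E$. By \eqref{e:square}, the centered matrix $N$ has the form
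\begin{equation}\label{e:centered}
N=\diag(Q,-R)\quad\text{with }Q,R\geq0,\qquad\text{so that}\quad\calZ_r(N)=\{Z:Z^\top RZ\leq Q\}.
\end{equation}

\subsection{Rank-one solutions}
The vector counterpart of $\calZ_r(N)$ is the cone
\[
\calC:=\{(x,y)\in\R^{q+r}:\ x\neq0,\ N[x,y]\geq0\}.
\]
Solutions of rank at most one suffice to pass from $\calZ_r(N)$ to $\calC$.

\begin{lemma}\label{l:rankone}
Let $M\in\Sym^{q+r}$ and let $N$ be as in \eqref{e:centered}. If $\calZ_r(N)\subseteq\calZ_r^+(M)$, then $M[u]>0$ for all $u\in\calC$. If $\calZ_r(N)\subseteq\calZ_r(M)$, then $M[u]\geq0$ for all $u\in\calC$.
\end{lemma}

\begin{proof}
Let $u=(x,y)\in\calC$. Put $w:=Qx/Q[x]$ if $Q[x]>0$, and $w:=x/\|x\|^2$ if $Q[x]=0$. Then $w^\top x=1$ and $Q[x]\,ww^\top\leq Q$. The inequality is Cauchy--Schwarz in the first case and trivial in the second. Hence $Z:=yw^\top$ satisfies $Zx=y$ and
\[
Z^\top RZ=R[y]\,ww^\top\leq Q[x]\,ww^\top\leq Q .
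\]
Thus $M[u]=M[x,Zx]$ with $Z\in\calZ_r(N)$ and $x\neq0$, which gives both claims.
\end{proof}

\section{The matrix S-lemma and Finsler's lemma}\label{s:main}

We first construct multipliers from a condition on vectors. We then verify that condition for strict inequalities, and finally treat the non-strict ones.

\subsection{Construction of the multipliers}

\begin{lemma}\label{l:mult}
Let $M,N\in\Sym^k$, and let $P_\calV$ be the orthogonal projection onto $\calV:=(\ker M\cap\ker N)^\perp$. Suppose that, for all $z\in\R^k$,
\begin{equation}\label{e:kernel}
M[z]\leq0\leq N[z]\quad\Longrightarrow\quad Mz=Nz=0 .
\end{equation}
Then $M-\alpha N\geq\beta P_\calV$ for some $\alpha\geq0$ and $\beta>0$.
\end{lemma}

\begin{proof}
The symmetric matrices $M$, $N$ and $P_\calV$ vanish on $\calV^\perp$. We may therefore take all vectors in $\calV$, and assume that $\calV\neq\{0\}$. By \eqref{e:kernel} and compactness,
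\[
\beta:=\tfrac12\min_{\|z\|=1}\max\{M[z],-N[z]\}>0 .
\]
Put $F:=M-\beta I$. If $F[z]\geq0$ for all $z$, take $\alpha=0$. Otherwise, since $N[z]<0$ for every unit vector with $F[z]\leq0$, the maximum
\[
\alpha:=\max\big\{F[z]/N[z]:\ \|z\|=1,\ F[z]\leq0\big\}
\]
exists and is positive. Let $v$ be a maximizer and put $G:=F-\alpha N$. Then $F[v]<0$ and $G[v]=0$. By homogeneity, $G[z]\geq0$ whenever $F[z]\leq0$.

Now let $z$ be arbitrary. For large $t$ we have $F[z\pm tv]<0$, so the parallelogram law gives
\[
2G[z]=2G[z]+2t^2G[v]=G[z+tv]+G[z-tv]\geq0 .\qedhere
\]
\end{proof}

\subsection{The case of a strict inequality}

We now state the main theorem. Under assumption (i) it is the combined matrix S-lemma and Finsler's lemma \cite[Cor.~4.13]{QMI}. Assumptions (ii) and (iii) each add one line to the proof.

\begin{theorem}[Strict matrix S-lemma and Finsler's lemma]\label{t:main}
Let $M,N\in\Sym^{q+r}$. The inclusion $\calZ_r(N)\subseteq\calZ_r^+(M)$ holds if
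\begin{equation}\label{e:LMI}
M-\alpha N\geq\begin{bmatrix}\beta I&0\\0&0\end{bmatrix}\quad\text{for some }\alpha\geq0\text{ and }\beta>0 .
\end{equation}
It holds only if \eqref{e:LMI} does, provided that $N\in\bpi_{q,r}$ and at least one of the following is true:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $M_{22}\leq0$;
\item $N_{22}<0$;
\item $N$ has a positive eigenvalue (the Slater condition).
\end{enumerate}
If $N\in\bpi_{q,r}$ and \textup{(ii)} holds, the inclusion is also equivalent to $M-\alpha N>0$ for some $\alpha\geq0$.
\end{theorem}

\begin{proof}
For the `if' parts, multiply the LMI by $\begin{bmatrix}I&Z^\top\end{bmatrix}$ on the left and by its transpose on the right.

For the `only if' parts, we may assume \eqref{e:centered}, since centering affects neither the hypotheses nor the conclusions. By Lemma~\ref{l:rankone}, $M[u]>0$ for all $u\in\calC$. We verify \eqref{e:kernel}.

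Let $M[z]\leq0\leq N[z]$. Then $z\notin\calC$, so $z=(0,y)$. As $N[z]=-R[y]\geq0$, we get $Ry=0$, that is, $Nz=0$. Consequently $u+tz\in\calC$ for all $u\in\calC$ and $t\in\R$, and therefore
\[
M[u]+2t\,u^\top Mz+t^2M[z]>0\quad\text{for all }t\in\R .
\]
This polynomial in $t$ is concave and bounded below, hence constant. The cone $\calC$ is nonempty, as it contains $(x,0)$ for every $x\neq0$. We conclude that $M[z]=0$ and that $Mz$ is orthogonal to $\calC$. Each of the three assumptions now gives $Mz=0$:
\begin{enumerate}[label=(\roman*),nosep]
\item Orthogonality to the vectors $(x,0)$ gives $M_{12}y=0$, while $M_{22}[y]=0$ and $M_{22}\leq0$ give $M_{22}y=0$.
\item Here $Ry=0$ forces $z=0$.
\item Here $\calC$ contains the nonempty open set $\{u:N[u]>0\}$, so it spans $\R^{q+r}$.
\end{enumerate}
Thus Lemma~\ref{l:mult} yields $M-\alpha N\geq\beta P_\calV$. The above applies in particular to any $z\in\ker M\cap\ker N$, and shows that it has the form $(0,y)$. Hence $\calV\supseteq\R^q\times\{0\}$ and $P_\calV\geq E$, which proves \eqref{e:LMI}. Under (ii) it shows that $z=0$, so $P_\calV=I$ and $M-\alpha N>0$.
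\end{proof}

Case (ii) gives \cite[Thm.~4.10]{QMI}. Case (iii) gives \cite[Thm.~4.11]{QMI} without its hypothesis $M_{22}\leq0$. If $N\in\bpi_{q,r}$ and $N\schur N_{22}=0$, then $N\leq0$ and $\calZ_r^0(N)=\calZ_r(N)$, so case (i) contains the strict matrix Finsler's lemma \cite[Thm.~4.12]{QMI}. For $Z\in\calZ_r^0(N)$, the multiplication in the `if' part works for any symmetric $N$ and any real $\alpha$.

The assumptions (i)--(iii) cannot all be omitted.

\begin{example}
Let $q=1$, $r=2$, $N[x,y]=-y_1^2$ and $M[x,y]=x^2+2y_1y_2$. Then $N\in\bpi_{1,2}$ and $\calZ_2(N)\subseteq\calZ_2^+(M)$. However, the $(2,2)$ block of $M-\alpha N$ has determinant $-1$ for every $\alpha$.
\end{example}

\subsection{The case of non-strict inequalities}

The two remaining matrix lemmas, \cite[Thms.~4.7 and 4.8]{QMI}, were not needed above, but they follow quickly. Their `if' parts are proved by the same multiplication as before and hold for all symmetric $M$ and $N$. We therefore prove only the converses.

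\begin{corollary}[Matrix S-lemma]
Let $M\in\Sym^{q+r}$, and let $N\in\bpi_{q,r}$ have a positive eigenvalue. Then $\calZ_r(N)\subseteq\calZ_r(M)$ if and only if $M-\alpha N\geq0$ for some $\alpha\geq0$.
\end{corollary}

\begin{proof}
For each integer $j\geq1$ we have $\calZ_r(N)\subseteq\calZ_r^+(M+E/j)$. Theorem~\ref{t:main}(iii) gives $\alpha_j\geq0$ with $M+E/j-\alpha_jN\geq0$. Evaluating at a vector $u$ with $N[u]>0$ shows that the $\alpha_j$ are bounded. Any limit point is a suitable $\alpha$.
\end{proof}

\begin{corollary}[Matrix Finsler's lemma]
Let $M,N\in\bpi_{q,r}$ satisfy $N\schur N_{22}=0$ and $\ker\Theta\subseteq\ker(M\schur M_{22})$, where
\[
\Theta:=\begin{bmatrix}I\\-N_{22}^\dagger N_{21}\end{bmatrix}^\top M\begin{bmatrix}I\\-N_{22}^\dagger N_{21}\end{bmatrix}.
\]
Then $\calZ_r^0(N)\subseteq\calZ_r(M)$ if and only if $M-\alpha N\geq0$ for some $\alpha\geq0$.
\end{corollary}

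\begin{proof}
By \eqref{e:square}, $(M\schur M_{22})[x]=\max_\eta M[x,\eta]$, and centering does not change this maximum. After centering, $Q=0$ and $M_{11}=\Theta$. Moreover $0\in\calZ_r(N)=\calZ_r^0(N)\subseteq\calZ_r(M)$, so $M_{11}\geq0$.

We verify \eqref{e:kernel}. Let $z=(x,y)$ satisfy $M[z]\leq0\leq N[z]$. Then $Ry=0$ and $Nz=0$. By Lemma~\ref{l:rankone}, $M[\xi,ty]\geq0$ for all $\xi\neq0$ and $t\in\R$. This concave polynomial in $t$ is constant, which gives $M_{12}y=0$ and $M_{22}y=0$. Hence $M_{11}[x]=M[z]\leq0$, so $M_{11}x=0$. The kernel hypothesis now yields $\max_\eta M[x,\eta]=0=M[x,0]$. The gradient in $\eta$ therefore vanishes at $\eta=0$, that is, $M_{21}x=0$. Thus $Mz=0$, and Lemma~\ref{l:mult} applies.
\end{proof}

\subsection{Relation to earlier work}\label{s:comparison}

\subsubsection{The original proof}
The closest earlier work is \cite{QMI}, and we know of no other proof of Theorem~\ref{t:main}(i) in its full generality. Cases (i) and (ii) are stated together in \cite[Lem.~3]{HCvW}, as a consequence of \cite{QMI}. A variant with weaker assumptions on $N$ and stronger ones on $M$ appears in \cite[Thm.~3.6]{KS}, where the key lemma leads back to $N\in\bpi_{q,r}$.

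In the numbering of \cite{QMI}, the original route is as follows. Lemmas~4.4 and 4.5 build a matrix solution from a vector by completing a basis. Theorem~4.6 handles the vectors $(0,y)$ by a perturbation that needs the Slater condition. Theorem~4.7 then imports the classical S-lemma. Theorem~4.11 finds $\beta$ by contradiction, splitting a sequence of matrices into two components and extracting two subsequences. Theorem~4.12 treats $N\leq0$ separately by a Schur complement argument, and Corollary~4.13 joins the two branches.

We have kept three ideas from that proof: completing the square, passing to vectors, and obtaining kernel inclusions by moving along a line in the feasible set. The simplification comes from using them to establish the single condition \eqref{e:kernel}. This removes the perturbation, the detour through the non-strict theorem, the sequences of matrices and the entire second branch. The basis completion becomes the formula $Z=yw^\top$, and the appeal to the S-lemma is replaced by the few lines that prove Lemma~\ref{l:mult}.

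\subsubsection{Rank-one matrices and Petersen's lemma}
The fact that every vector of $\calC$ lies on the graph of a solution is \cite[Lem.~4.5]{QMI}, which extends \cite[Lem.~A.2]{Scherer}. Realizing a worst case by a rank-one matrix is a standard device of robust control, familiar from Petersen's lemma \cite{Petersen,BDT}. The approach of \cite{BDT} through that lemma also avoids a Slater condition, but it concerns bounded solution sets.

\subsubsection{Pairs of quadratic forms}
When the common kernel is trivial, Lemma~\ref{l:mult} is the classical strict S-lemma, in a form that includes semidefinite $N$ \cite{Finsler,Yakubovich}. The surveys \cite{PT,Uhlig} describe its history and many proofs. Taking the multiplier to be an extreme value of the ratio of the two forms is an old idea, and we claim no priority for the lemma or for this device. We included the proof so that no part of the difficulty is left to a citation. Kernel conditions related to \eqref{e:kernel} occur for semidefinite $N$ in \cite{AW}, and in the non-strict Finsler lemma of \cite{Meijer}, which is applied there to the matrix Finsler's lemma.

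\section{Application to data-driven stabilization}\label{s:application}

For completeness we deduce the stabilization criterion \cite[Thm.~5.1]{QMI}. This deduction is the one given in \cite{QMI}.

\begin{theorem}
Let the data satisfy \eqref{e:data} with $\Phi\in\bpi_{n,T}$, and let $D$ and $N$ be as in \eqref{e:MN}. The data are informative for quadratic stabilization if and only if some $P>0$, $L\in\R^{m\times n}$ and $\beta>0$ satisfy
\begin{equation}\label{e:stab}
\begin{bmatrix}P-\beta I&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\end{bmatrix}-\begin{bmatrix}N&0\\0&0_{n\times n}\end{bmatrix}\geq0 .
\end{equation}
If $\Phi_{22}<0$ and $D$ has full row rank, the same holds with $\beta=0$ and strict inequality in \eqref{e:stab}. In both cases, $K=LP^{-1}$ stabilizes every consistent system.
\end{theorem}

\begin{proof}
We have $N_{22}=D\Phi_{22}D^\top\leq0$ and $N_{12}=-(\Phi_{12}+X_+\Phi_{22})D^\top$. If $N_{22}y=0$, then $D^\top y\in\ker\Phi_{22}\subseteq\ker\Phi_{12}$, so $N_{12}y=0$. Since $Z_s:=\begin{bmatrix}A_s&B_s\end{bmatrix}^\top\in\calZ_{n+m}(N)$, identity \eqref{e:square} gives $(N\schur N_{22})[x]\geq N[x,Z_sx]\geq0$ for all $x$. Hence $N\in\bpi_{n,n+m}$.

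Fix $P>0$ and $K$. The matrix $M$ in \eqref{e:MN} has $M_{22}\leq0$, so \eqref{e:implication} is equivalent to \eqref{e:LMI} by Theorem~\ref{t:main}(i). Here $\alpha>0$, because $M_{22}\leq0$ is nonzero. Dividing $P$ and $\beta$ by $\alpha$, we may take $\alpha=1$. With $L=KP$, the Schur complement of the last diagonal block in \eqref{e:stab} is $M-N-\beta E$. This proves the first equivalence and the claim about $K$. Under the additional assumptions $N_{22}<0$, and the same argument applies with the strict inequality $M-\alpha N>0$ of Theorem~\ref{t:main}.
\end{proof}

\section{Conclusions}\label{s:conclusions}

We have proved the combined matrix S-lemma and Finsler's lemma, for $N\in\bpi_{q,r}$ and $M_{22}\leq0$, by one argument that covers unbounded solution sets and needs no Slater condition. A rank-one matrix carries the inclusion over to vectors (Lemma~\ref{l:rankone}). The exceptional vectors lie in the common kernel (Theorem~\ref{t:main}), and the multipliers come from extreme values on its complement (Lemma~\ref{l:mult}). The hypothesis $M_{22}\leq0$ enters in a single line, where either $N_{22}<0$ or the Slater condition can take its place.

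\end{document}
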